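\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{A Short Analysis of Online Planning with Lookahead Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $h$-RTDP algorithm is a version of Real Time Dynamic Programming (RTDP) that plans up to
$h$ steps ahead. Efroni, Ghavamzadeh and Mannor proved that, with $S$ states and horizon $H$,
its total regret is at most $9\frac{SH(H-h)}{h}\ln(3/\delta)$ with probability $1-\delta$,
together with a matching Uniform-PAC bound. Their proof shows that the stored values never
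increase, and then invokes a theorem on decreasing processes that rests on self-normalized
martingale inequalities. We give a one-page proof that needs neither step. Its tail estimate
uses only $1-x\le e^{-x}$ and Markov's inequality, and it improves $9\ln(3/\delta)$ to
$\ln(2/\delta)$. The argument also extends to the three approximate versions of $h$-RTDP.
\end{abstract}

\section{Introduction}

Real Time Dynamic Programming (RTDP)~\cite{barto} plans in a known Markov decision process (MDP)
without sweeping its state space. It keeps a table of optimistic values, acts greedily, and
refreshes only the entries it visits. Efroni, Ghavamzadeh and Mannor~\cite{egm} introduced
$h$-RTDP, which stores values at every $h$-th time step and plans up to the next stored one.
Their main result~\cite[Theorem~4]{egm} is that, with
\[
  C:=\frac{SH(H-h)}{h},
\]
each of the following holds with probability at least $1-\delta$: the regret never exceeds
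$9C\ln(3/\delta)$; and, for all $\epsilon>0$, fewer than $9C\ln(3/\delta)/\epsilon$ episodes
lose $\epsilon$ or more.

The proof in~\cite{egm} builds on the analysis of RTDP by Efroni, Merlis, Ghavamzadeh and
Mannor~\cite{emgm}. It charges the regret of an episode to the expected decrease of the sum of
the stored values, proves that this sum decreases along every trajectory, and applies a tail
bound for Decreasing Bounded Processes (DBP)~\cite[Theorem~3]{emgm}. That bound is in turn
derived from self-normalized concentration inequalities~\cite{pena}. We know of no simpler proof
in the literature. For instance, Lecl\`ere's recent extension of the analysis to stochastic dual
dynamic programming invokes the same bound, with the same constant~\cite[Lemma~3.4]{leclere}.

In this paper, we remove both the pathwise decrease and the DBP theorem. The idea is to
\emph{add a constant to the sum of the stored values}, so that it stays between $C/2$ and $C$.
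Since the sum is at most $C$, an episode of regret $g$ multiplies it by at most $e^{-g/C}$ on
average. Since it is at least $C/2$, it can lose no more than a factor of $2$ over all episodes.
Section~\ref{sec:exact} turns this into a complete proof that $\E\,e^{\Regret/C}\le 2$, which
gives both claims at once. Section~\ref{sec:approx}, which is not needed for the main theorem,
treats approximate models, value updates and state abstractions.

Several of the ideas we use are known. Optimism of RTDP goes back to~\cite{barto}, and the
telescoping identity in Lemma~\ref{lem:drift} is from~\cite{emgm,egm}; we prove both. In a wider
context, exponential integrability of the increasing part of a bounded supermartingale is a
classical fact, associated with Meyer and Garsia (see~\cite{meyer,km}). Our route to it is in the
spirit of the multiplicative decomposition of positive supermartingales~\cite{iw}, and of Doerr
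and Goldberg's proof of the multiplicative drift theorem~\cite{dg}. Our contribution is the
resulting proof for $h$-RTDP.

\section{Preliminaries}

\textbf{Finite Horizon MDPs.} We use the setting of~\cite{egm}. There are $S$ states, finitely
many actions, rewards $r(s,a)\in[0,1]$, transition probabilities $p(\cdot|s,a)$ and a horizon
$H$. The value of a policy $\pi$ from time $t$ is $V_t^\pi$, and the optimal value is $V_t^*$, so
$0\le V^\pi_t\le V^*_t\le H+1-t$. The Bellman operator is
\[
  TV(s):=\max_a\big(r(s,a)+p(\cdot|s,a)V\big),
\]
and a maximizing action is \emph{greedy} for $V$. The operator $T$ preserves pointwise
inequalities, and $V_t^*=TV^*_{t+1}$.

\medskip\noindent
\textbf{Regret and Uniform-PAC.} In episode $k$ the agent follows a policy $\pi_k$ from an
arbitrary state $s_1^k$, visiting states $s_t^k$ and collecting rewards $r_t^k$. Let $\F_{k-1}$
be the history of the first $k-1$ episodes together with $s_1^k$, and write
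$\E_{k-1}:=\E[\,\cdot\mid\F_{k-1}]$. As in~\cite{egm}, $\pi_k$ is $\F_{k-1}$-measurable. Hence so
is the gap
\[
  g_k:=V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\ge 0 .
\]
We set $\Regret(K):=\sum_{k=1}^K g_k$ and $N_\epsilon:=\#\{k\ge1: g_k\ge\epsilon\}$. A
Uniform-PAC bound~\cite{dann} controls $N_\epsilon$ for all $\epsilon>0$ simultaneously.

\section{Analysis of RTDP with Lookahead Policies}\label{sec:exact}

Let $h$ divide $H$, as in~\cite{egm}. The \emph{checkpoints} $1,h+1,\dots,H+1$ cut an episode
into blocks of $h$ steps. Let $\I$ be the set of checkpoints other than $1$ and $H+1$. For each
checkpoint $t$, $h$-RTDP stores a table, initially $\bar V^0_t\equiv H+1-t$. On reaching a
checkpoint $t\le H$ in episode $k$, it sets
\begin{equation}\label{eq:update}
  \bar V^k_t(s_t^k)=T^h\bar V^{k-1}_{t+h}(s_t^k).
\end{equation}
All other entries are unchanged; in particular $\bar V^k_{H+1}\equiv0$. At the times
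$t,t+1,\dots,t+h-1$, the policy $\pi_k$ is greedy for
$T^{h-1}\bar V^{k-1}_{t+h},\,T^{h-2}\bar V^{k-1}_{t+h},\dots,\bar V^{k-1}_{t+h}$, respectively.
Thus $\pi_k$ attains each of the $h$ nested maxima in~\eqref{eq:update}, that is,
\begin{equation}\label{eq:greedy}
  T^h\bar V^{k-1}_{t+h}(s_t^k)
  =\E\big[r^k_t+\dots+r^k_{t+h-1}+\bar V^{k-1}_{t+h}(s^k_{t+h})\,\big|\,\F_{k-1},s_t^k\big].
\end{equation}
We track the shifted sum of the stored values,
\[
  X_k:=\frac C2+\sum_{t\in\I}\sum_s\bar V^k_t(s).
\]

\begin{lemma}[Range]\label{lem:range}
For all $k\ge0$ and all checkpoints $t$, $V_t^*\le\bar V_t^k\le H+1-t$. Consequently,
$C/2\le X_k\le C$.
\end{lemma}

\begin{proof}
The first claim holds for $k=0$. If it holds for $k-1$, applying $T^h$ at checkpoint $t+h$ gives
$V^*_t\le T^h\bar V^{k-1}_{t+h}\le h+(H+1-t-h)$, so~\eqref{eq:update} preserves it. The double
sum in $X_k$ therefore lies between $0$ and $S\big(h+2h+\dots+(H-h)\big)=C/2$.
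\end{proof}

\begin{lemma}[Drift]\label{lem:drift}
For all $k\ge1$, $\E_{k-1}X_k\le X_{k-1}-g_k$.
\end{lemma}

\begin{proof}
Combine~\eqref{eq:update} with~\eqref{eq:greedy}, apply $\E_{k-1}$, and sum over the blocks. The
expected rewards add up to $V_1^{\pi_k}(s_1^k)$ and the last table is zero, so
\[
  \bar V_1^k(s_1^k)+\E_{k-1}\sum_{t\in\I}\bar V^k_t(s_t^k)
  =V_1^{\pi_k}(s_1^k)+\E_{k-1}\sum_{t\in\I}\bar V^{k-1}_t(s_t^k).
\]
Only visited entries change, so on every trajectory the sum on the right minus the sum on the
left equals $X_{k-1}-X_k$. Hence
$X_{k-1}-\E_{k-1}X_k=\bar V_1^k(s_1^k)-V_1^{\pi_k}(s_1^k)$, which is at least $g_k$ because
$\bar V_1^k\ge V_1^*$.
\end{proof}

\begin{theorem}[Regret and Uniform-PAC Bounds for $h$-RTDP]\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $K>0$ and all $\epsilon>0$,
\[
  \Regret(K)\le\frac{SH(H-h)}{h}\ln\frac2\delta
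  \qquad\text{and}\qquad
  N_\epsilon\le\frac{SH(H-h)}{h\,\epsilon}\ln\frac2\delta .
\]
\end{theorem}

\begin{proof}
Both $\Regret(K)$ and $\epsilon N_\epsilon$ are at most $R:=\sum_{k\ge1}g_k$, so it suffices to
bound $R$. If $C=0$, then $X_k\equiv0$ and Lemma~\ref{lem:drift} gives $R=0$. Otherwise, since
$g_k\ge0$ and $0<X_{k-1}\le C$,
\[
  \E_{k-1}X_k\;\le\;X_{k-1}-g_k\;\le\;X_{k-1}\Big(1-\frac{g_k}{C}\Big)
  \;\le\;X_{k-1}\,e^{-g_k/C}.
\]
Multiply by the bounded $\F_{k-1}$-measurable variable $e^{\Regret(k)/C}$, take expectations,
and iterate:
\[
  \E\big[X_k\,e^{\Regret(k)/C}\big]\le\E\big[X_{k-1}\,e^{\Regret(k-1)/C}\big]
  \le\dots\le X_0\le C .
\]
As $X_k\ge C/2$, we get $\E\,e^{\Regret(k)/C}\le2$ for every $k$, and so $\E\,e^{R/C}\le2$ by
monotone convergence. Markov's inequality gives $\Pr\{R\ge C\ln(2/\delta)\}\le\delta$.
\end{proof}

Since $\ln(2/\delta)<9\ln(3/\delta)$, Theorem~\ref{thm:main} implies both claims
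of~\cite[Theorem~4]{egm}.\footnote{The second claim is written there as
$\Pr\{\exists\epsilon>0:N_\epsilon\ge9C\ln(3/\delta)/\epsilon\}\le\delta$. In the degenerate case
$h=H$ the threshold is $0$, so the inner inequality must be read as strict.
Theorem~\ref{thm:main} gives $N_\epsilon=0$ in that case.}

\begin{remark}[Other Initial Values]
The proof applies unchanged to any fixed initial tables with $V^*_t\le\bar V^0_t\le H+1-t$. The
stored values may then \emph{increase}: this happens at the first update if $\bar V^0_t=V^*_t$
and $\bar V^0_{t+h}>V^*_{t+h}$. If the initial tables also satisfy
$T^h\bar V^0_{t+h}\le\bar V^0_t$, the induction in Lemma~\ref{lem:range} gives
$V_t^*\le\bar V^k_t\le\bar V^0_t$. Put $D_k:=\sum_{t\in\I}\sum_s(\bar V^k_t-V^*_t)(s)$. Taking
$X_k=D_0+D_k$ then proves the theorem with $2D_0$ in place of $C$, which recovers the benefit of
good initial values noted in~\cite[Remark~1]{egm}.
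\end{remark}

\section{Analysis of Approximate RTDP with Lookahead Policies}\label{sec:approx}

We now consider the three approximate algorithms of~\cite{egm}, as specified by the pseudocode
in its appendix.

\medskip\noindent
\textbf{Approximate Model (AM).} Updates and actions are computed from a model $\hat p$, with
Bellman operator $\hat T$, where $\|\hat p(\cdot|s,a)-p(\cdot|s,a)\|_1\le\epsilon_P$ for all
$s,a$. Trajectories follow $p$.

\medskip\noindent
\textbf{Approximate Value Updates (AV).} An error $e(s_t^k)$ with $|e|\le\epsilon_V$ is added to
the right side of~\eqref{eq:update}. The smaller of the result and the old entry is stored.

\medskip\noindent
\textbf{Approximate State Abstraction (AA).} At each checkpoint $t$, the states are partitioned
into at most $S_\phi$ classes, on each of which $V^*_t$ varies by at most $\epsilon_A$. The table
has one entry per class, and $\bar V^k_t(s)$ denotes the entry of the class of $s$. The smaller
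of the right side of~\eqref{eq:update} and the old entry is stored.

\begin{theorem}[Bounds for Approximate $h$-RTDP]\label{thm:approx}
Let $\delta\in(0,1)$, and let $(C',\Delta)$ be
\[
  \big(C,\;H(H-1)\epsilon_P\big)\ \text{in AM},\quad
  \Big(\big(1+\tfrac{\epsilon_V}{h}\big)C,\;\tfrac{2H\epsilon_V}{h}\Big)\ \text{in AV},\quad
  \Big(\tfrac{S_\phi}{S}C,\;\tfrac{H\epsilon_A}{h}\Big)\ \text{in AA}.
\]
With probability at least $1-\delta$, for all $K>0$ and all $\epsilon>0$,
\[
  \Regret(K)\le C'\ln(2/\delta)+\Delta K
  \qquad\text{and}\qquad
  N_{\Delta+\epsilon}\le C'\ln(2/\delta)/\epsilon .
\]
\end{theorem}

\begin{proof}
Write $T^h_{\pi_k}\bar V^{k-1}_{t+h}(s^k_t)$ for the right side of~\eqref{eq:greedy}. We first
check that each algorithm stores the minimum of the old entry and a number $w$ with
\begin{equation}\label{eq:w}
  T^h\bar V^{k-1}_{t+h}(s_t^k)-\alpha_t\;\le\;w\;\le\;
  T^h_{\pi_k}\bar V^{k-1}_{t+h}(s_t^k)+\alpha_t .
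\end{equation}
By~\eqref{eq:greedy}, this holds in AV with $\alpha_t=\epsilon_V$ and in AA with $\alpha_t=0$.

In AM, $w=\hat T^h\bar V^{k-1}_{t+h}(s_t^k)=\hat T^h_{\pi_k}\bar V^{k-1}_{t+h}(s_t^k)$. The
inequalities $\bar V_t\ge\hat T^h\bar V_{t+h}$ hold initially. If they hold after episode $k-1$,
then $\bar V^k\le\bar V^{k-1}$, and so
$\bar V^k_t\ge\hat T^h\bar V^{k-1}_{t+h}\ge\hat T^h\bar V^k_{t+h}$. Hence $w$ never exceeds the
old entry, and the entries at $t$ stay in $[0,H+1-t]$. Now replace $\hat p$ by $p$ one time step
at a time, in either expression for $w$. At time $u$ the continuation value lies in $[0,H-u]$,
and Bellman operators do not expand the supremum norm, so this replacement changes the result by
at most $(H-u)\epsilon_P$. This gives~\eqref{eq:w} with
$\alpha_t=\epsilon_P\sum_{u=t}^{t+h-1}(H-u)$.

\emph{Range.} Put $b_{H+1}=0$, and let $b_t=b_{t+h}+\alpha_t$ in AM and AV, and
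$b_t=b_{t+h}+\epsilon_A$ in AA. Then $\bar V^k_t\ge V^*_t-b_t$ by induction on $k$. Indeed,
\eqref{eq:w} gives $w\ge V^*_t(s^k_t)-b_{t+h}-\alpha_t$, and in AA the term $\epsilon_A$ covers
the other states in the class of $s_t^k$. The entries at $t$ thus lie in $[\ell_t,H+1-t]$, where
$\ell_t=-b_t=-(H+1-t)\epsilon_V/h$ in AV, and $\ell_t=0$ in AM and AA, whose updates preserve
nonnegativity. Let $X_k$ be $C'/2$ plus the sum, over all $t\in\I$ and all entries of
$\bar V^k_t$, of the entry minus $\ell_t$. Then $C'/2\le X_k\le C'$.

\emph{Drift.} Sum the upper bound in~\eqref{eq:w} over the blocks, as in Lemma~\ref{lem:drift},
and use $\bar V^k_1\ge V_1^*-b_1$. This gives
\[
  X_{k-1}-\E_{k-1}X_k\;\ge\;g_k-b_1-\textstyle\sum_t\alpha_t\;=\;g_k-\Delta .
\]
The left side is also nonnegative, since no entry increases. So it is at least
$g'_k:=\max\{g_k-\Delta,0\}$.

The bound on $R$ in Theorem~\ref{thm:main} used only the range and the drift of $X_k$. With
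$(C',g'_k)$ in place of $(C,g_k)$, it shows that $\sum_kg'_k\le C'\ln(2/\delta)$ with probability
at least $1-\delta$. This sum bounds both $\Regret(K)-\Delta K$ and
$\epsilon N_{\Delta+\epsilon}$.
\end{proof}

Theorem~\ref{thm:approx} implies~\cite[Theorems~5--7]{egm}: the asymptotic errors $\Delta$ are
the same, and the remaining terms are no larger.

\section{Discussion and Conclusions}

\paragraph{Comparison of the proofs.} Table~\ref{tab:compare} lists the steps of the earlier
proof of the main theorem and what takes their place here. Section~\ref{sec:exact} imports no
result from~\cite{egm,emgm}, and it uses no martingale concentration theorem, maximal inequality
or stopping time.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
Step in~\cite{egm} & In Section~\ref{sec:exact}\\
\midrule
Optimism, and telescoping over blocks & Kept (Lemmas~\ref{lem:range} and~\ref{lem:drift})\\
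Induction showing that values never increase & Only the bound $\bar V^k_t\le H+1-t$\\
Lemma passing from visited entries to all entries & One sentence, valid on every trajectory\\
DBP theorem~\cite{emgm}, via self-normalized bounds~\cite{pena}
  & $1-x\le e^{-x}$ and Markov's inequality\\
Separate argument for Uniform-PAC & $\epsilon N_\epsilon\le R$, a corollary as in~\cite{emgm}\\
\bottomrule
\end{tabular}
\caption{The two proofs of the performance bound for exact $h$-RTDP.}
\label{tab:compare}
\end{table}

\paragraph{Conclusions.} The guarantees for $h$-RTDP follow from two facts: the sum of the stored
values is bounded, and its expected decrease pays for the regret. Once the sum is shifted away
from zero, these facts give an exponential tail directly. The same shift proves the DBP theorem
itself. For a non-increasing adapted process $Y_k\in[0,D]$, take $X_k=D+Y_k$, $C=2D$ and
$g_k=Y_{k-1}-\E_{k-1}Y_k$ in the proof of Theorem~\ref{thm:main}. This yields $2D\ln(2/\delta)$
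in place of $9D\ln(3/\delta)$, so the argument can also replace the appeals to that theorem
in~\cite{emgm,leclere}.

\begin{thebibliography}{10}

\bibitem{barto}
A.~Barto, S.~Bradtke, and S.~Singh.
Learning to act using real-time dynamic programming.
\emph{Artificial Intelligence}, 72(1--2):81--138, 1995.

\bibitem{dann}
C.~Dann, T.~Lattimore, and E.~Brunskill.
Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{pena}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai.
Pseudo-maximization and self-normalized processes.
\emph{Probability Surveys}, 4:172--192, 2007.

\bibitem{dg}
B.~Doerr and L.~A. Goldberg.
Drift analysis with tail bounds.
In \emph{Parallel Problem Solving from Nature (PPSN XI)}, 2010.

\bibitem{egm}
Y.~Efroni, M.~Ghavamzadeh, and S.~Mannor.
Online planning with lookahead policies.
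In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:1909.04236.

\bibitem{emgm}
Y.~Efroni, N.~Merlis, M.~Ghavamzadeh, and S.~Mannor.
Tight regret bounds for model-based reinforcement learning with greedy policies.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.11527.

\bibitem{iw}
K.~It\^o and S.~Watanabe.
Transformation of Markov processes by multiplicative functionals.
\emph{Annales de l'Institut Fourier}, 15(1):13--30, 1965.

\bibitem{km}
N.~Kartashov and Yu.~Mishura.
What random variable generates a bounded potential?
\emph{Journal of Applied Mathematics and Stochastic Analysis}, 2004(1):97--106, 2004.

\bibitem{leclere}
V.~Lecl\`ere.
SDDP has polynomial iteration complexity in the horizon.
arXiv:2610.12713, 2026.

\bibitem{meyer}
P.-A. Meyer.
Une majoration du processus croissant naturel associ\'e \`a une surmartingale.
\emph{S\'eminaire de probabilit\'es (Strasbourg)}, 2:166--170, 1968.

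\end{thebibliography}

\end{document}
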